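# INFINITE SUMS WHOSE DUALITY NEEDS NO REGULARITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sum of closed convex functions of linear forms has no duality gap as soon as it is finite somewhere. We determine when this remains true for infinite sums and their dual with weak\* summable multipliers. Let $X$ be a Banach space with no complemented copy of $\ell^1$, and fix pairwise nonproportional continuous linear forms that separate its points. Farkas' lemma holds for all sign constraints on these forms if and only if all feasible linear programs with bounds on them have zero duality gap. This happens exactly when the system has a two-stage form: finite blocks satisfying an unconditionality condition, finitely many linking variables, and finitely many directions of feasibility cuts. The same form without linking variables characterizes both the stability of all these linear programs and the absence of a gap for all convex sums that satisfy the standard summability hypotheses. In a Hilbert space the blocks can then be taken of bounded size. The classification for convex sums extends to terms depending on more than one linear form, and this extension is false in every Banach space containing a complemented copy of $\ell^1$.

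**Key words.** infinite sum, zero duality gap, stability, monotropic programming, Farkas' lemma, unconditional basis

**AMS subject classifications.** 90C46, 49N15, 90C05, 46B15

## 1. Introduction

Let $X$ be a real Banach space, $I$ an arbitrary set, and $f_i$, $i\in I$, proper convex lower semicontinuous functions on $X$. For $c\in X^*$ we study the pair of problems

$$(P_c)\qquad \inf\ \sum_{i\in I}f_i(x)-c(x)\quad\text{s.t. } x\in X,$$

$$(D_c)\qquad \sup\ -\sum_{i\in I}f_i^*(y_i)\quad\text{s.t. } (y_i)_i\in\widehat W,\ \ \sum_{i\in I}y_i=c,$$

where $\widehat W$ is the space of weak\* summable families in $X^*$. This dual was proposed by Li and Ng [12]. Luc and Volle [13] derived it from a perturbation function, and showed that zero duality gap and stability (zero gap with dual attainment) amount to closedness properties of the sum of the sets $\operatorname{epi}f_i^*$. Sufficient conditions of continuity or interiority type for the related calculus rules appear in [7, 18, 20], and modified duals are studied under Slater's condition in [11].

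These conditions depend on the particular functions $f_i$. The most useful finite duality theorems need no such condition. Farkas' lemma holds for every finite system. Every feasible linear program is stable. By Rockafellar's theorem on monotropic programming [16], every feasible problem with finitely many terms $f_i=\phi_i\circ a_i$, where $a_i$ is a linear form and $\phi_i$ a closed convex function of one variable, has zero duality gap. Extensions to vector variables or to infinitely many terms have been obtained under additional hypotheses on the data [1, 2, 10, 14, 17], and the semi-infinite linear programs that are stable for all objectives, with a fixed right-hand side, are characterized in [9]. To our knowledge it has not been determined for which infinite systems the three theorems hold as they stand, that is, for all data.

We answer this question when $X$ has no complemented copy of $\ell^1$, which covers reflexive spaces, $c_0$, and spaces $C(K)$. For pairwise nonproportional forms $a_i$ that separate points, the results are the following.

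- Farkas' lemma holds for all sign constraints if and only if all feasible linear programs have zero gap, if and only if the system is *two-stage* in the sense of Definition 4.1 (Theorem 4.5).
- All feasible linear programs are stable if and only if Rockafellar's theorem holds for all sums satisfying the summability hypotheses of [13], if and only if the system is *split*, that is, a suitable unconditional direct sum of finite systems (Theorem 5.1).

We then allow each $f_i$ to be any convex function that is constant along a prescribed closed subspace, these subspaces being distinct and having trivial intersection. Under the same summability hypotheses, the gap vanishes for all data exactly when the problem decomposes into a split monotropic part and isolated terms (Theorem 6.2). In this precise sense, Rockafellar's finite theorem accounts for all duality that is free of regularity conditions in these spaces. No bound on the multipliers, no basis of $X$, and no sparsity or countability of the system is assumed.

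The closest structural results known to us come from frame theory. Casazza and Christensen [6] and Casazza [5] analyzed Hilbert space frames all of whose subfamilies are frames for their closed spans. Our Lemma 3.2 is a gliding hump argument of the kind used in [6, Proposition 2.3], and Example 5.3 is taken from that paper. There the upper frame bound controls the tails. We have no such bound, and obtain tail control by an ultrafilter argument. The construction of finite blocks parallels the theorem of Las Vergnas and Bean on matroids with finite circuits and cocircuits (see [4]). The sufficiency proofs use Rockafellar's elementary vectors [15, 16] and Benders' idea of eliminating second-stage variables.

Section 2 fixes notation and recalls the finite theory. Section 3 shows that, under Farkas' lemma, linearly independent forms are coordinates with respect to an unconditional basis. Sections 4 and 5 contain the two classifications. Section 6 treats general convex terms and shows that the assumption on $X$ is needed.

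## 2. Preliminaries

Sums are limits of nets of finite partial sums, in the weak\* topology for functionals and in norm for vectors of $X$. For a family $y$ indexed by $I$ and $J\subset I$, the family $y1_J$ equals $y$ on $J$ and zero elsewhere. We call $X$ the *unconditional sum* of subspaces $X_k$ if these are the ranges of bounded projections $P_k$ with $P_kP_l=0$ for $k\ne l$ and $\sum_kP_kx=x$ for all $x$. The following is assumed everywhere except in Example 6.3.

*Hypothesis* (N). No complemented subspace of $X$ is isomorphic to $\ell^1$.

**A. Admissible sums.** By the Banach–Steinhaus theorem,
$$\|y\|:=\sup_{\|x\|\le1}\sum_{i\in I}|y_i(x)|$$
is finite on $\widehat W$, and it is a complete norm. By theorems of Bessaga and Pełczyński [8, Chapter V], (N) means that $X^*$ contains no copy of $c_0$, and then every series in $X^*$ with bounded finite signed sums converges in norm. Consequently
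$$\inf_{G\text{ finite}}\|y1_{I\setminus G}\|=0\qquad\text{for all }y\in\widehat W.\tag{2.1}$$
Indeed, otherwise signed sums of $y$ over disjoint finite sets would form such a series whose terms do not tend to zero.

A family of proper convex lower semicontinuous functions $f_i$ is *admissible* if there are $\bar x\in X$ and $\bar y\in\widehat W$ such that $(f_i(\bar x))_i$ and $(f_i^*(\bar y_i))_i$ are summable families of real numbers. This is the setting of [13, Corollary 3.7]. By the Fenchel–Young inequality, the sums in $(P_c)$ and $(D_c)$ then exist in $\mathbb R\cup\{+\infty\}$. Put $f:=\sum_if_i$ and $v(c):=-\sup(D_c)$. We always have $f^*(c)\le v(c)$. *Zero duality gap* means equality. *Stability* means equality together with attainment in $(D_c)$ when the value is finite.

Replacing $f_i$ by $f_i(\bar x+\cdot)-f_i(\bar x)-\bar y_i$ and $c$ by $c-\sum_i\bar y_i$ changes both values by the same constant. So we may take an admissible family to be *normalized*:
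$$f_i(0)=0,\qquad f_i^*\ge0,\qquad \sum_{i}f_i^*(0)<+\infty .$$

**B. Systems of linear forms.** A *system* is a family $(a_i)_{i\in I}$ of nonzero elements of $X^*$, called *rows*. For $J\subset I$ let $N_J:=\bigcap_{i\in J}\ker a_i$. The system is *reduced* if no two rows are proportional and $N_I=\{0\}$. A set $J$ is *independent* if its rows are linearly independent in the algebraic sense.

Let $\Lambda$ be the Banach space of all $\lambda\in\mathbb R^I$ with $(\lambda_ia_i)_i\in\widehat W$, under the norm of $\widehat W$. Let $\Lambda_J$ consist of its elements supported in $J$, and put
$$S\lambda:=\sum_i\lambda_ia_i,\qquad Z_J:=\Lambda_J\cap\ker S,\qquad |x|_J:=\sup_{\|\lambda\|\le1}\sum_{i\in J}|\lambda_ia_i(x)|.$$
Thus $|x|_J$ is the norm of the functional $\lambda\mapsto S\lambda(x)$ on $\Lambda_J$. It is a seminorm in $x$, and it is increasing and subadditive in $J$.

A sum is *monotropic* if $f_i=\phi_i\circ a_i$ with $\phi_i$ a function on $\mathbb R$. In that case
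$$v(c)=\inf\{\Phi(\lambda):\lambda\in\Lambda,\ S\lambda=c\},\qquad \Phi(\lambda):=\sum_i\phi_i^*(\lambda_i).$$
It is a *linear program* if each $\phi_i$ is the indicator function of a closed interval $C_i$ and the feasible set $\{x:a_i(x)\in C_i\text{ for all }i\}$ is nonempty. Linear programs are admissible. We consider four properties of a system, each required for all $c\in X^*$.

- (M) Every admissible monotropic sum has zero duality gap.
- (S) Every linear program is stable.
- (Z) Every linear program has zero duality gap.
- (F) Every linear program with all $C_i\in\{\{0\},\mathbb R_+,\mathbb R_-,\mathbb R\}$ has zero duality gap.

Each of (M) and (S) implies (Z), which implies (F). Property (F) is Farkas' lemma: a functional that is nonpositive on the feasible cone equals $S\lambda$ for some $\lambda\in\Lambda$ with $\lambda_iC_i\subset\mathbb R_-$ for all $i$.

**C. Finite systems.** We use three facts.

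- (C1) Let $a_1,\dots,a_n,c$ be linear forms on a finite-dimensional space, and let the $\phi_i$ be proper convex lower semicontinuous functions on $\mathbb R$. If $\sum\phi_i\circ a_i$ is finite somewhere, then $\sup(c-\sum\phi_i\circ a_i)=\inf\{\sum\phi_i^*(\mu_i):\sum\mu_ia_i=c\}$ [16, Chapter 11]. For indicator functions the infimum is attained when it is finite.
- (C2) If a subspace $L\subset\mathbb R^n$ misses a product $C$ of nonempty closed intervals, then $\sup_{t\in C}z\cdot t<0$ for some nonzero $z\in L^\perp$ of minimal support [15, Theorem 22.6].
- (C3) Write $w\sqsubseteq w'$ if each $w_i$ lies between $0$ and $w_i'$. Call a point $q$ of an affine subspace $V\subset\mathbb R^n$ *basic* if no other point of $V$ vanishes wherever $q$ does. For every $w'\in V$ there is $w\sqsubseteq w'$ in the convex hull of the basic points.

To see (C3), take $w\sqsubseteq w'$ in $V$ with least $\ell^1$-norm. Let $Q$ be the set of $q\in V$ such that $q_iw_i\geq0$ for all $i$ and $q_i=0$ whenever $w_i=0$. If $h\neq0$ were a recession direction of $Q$, then $w-th$ would contradict minimality for small $t>0$. Hence $Q$ is a polytope containing $w$, and its vertices are basic.

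## 3. Linearly independent rows

The system need not be reduced in this section. Call $J\subset I$ *free* if $S$ maps $\Lambda_{J'}$ bijectively onto $N_{J'}^\perp$ for every $J'\subset J$.

LEMMA 3.1. *Let $J$ be free. Then the following hold.*

(i) *There is $K$ such that $\|\lambda\|\le K\|S\lambda\|$ for $\lambda\in\Lambda_J$.*

(ii) *There are $u_j\in X$ with $a_i(u_j)=\delta_{ij}$ for $i,j\in J$, and $x=\sum_{j\in J}a_j(x)u_j$ in $X/N_J$ for every $x$.*

(iii) *For every $x$, $\inf\{|x|_{J\setminus G}:G\text{ finite}\}=0$.*

*Proof.* Statement (i) is the open mapping theorem. Since $a_j\notin S\Lambda_{J\setminus\{j\}}=N_{J\setminus\{j\}}^\perp$, the vectors $u_j$ exist. If $c=S\lambda$ with $\lambda\in\Lambda_J$, then $c(u_j)=\lambda_j$. Hence the $u_j$ span a dense subspace of $X/N_J$. For finite $G\subset J$ put $P_Gx:=\sum_{j\in G}a_j(x)u_j$. Then
$$|c(P_Gx)|\le\|\lambda\|\operatorname{dist}(x,N_J)\le K\|c\|\operatorname{dist}(x,N_J).$$
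So the operators $P_G$ are uniformly bounded on $X/N_J$, and (ii) follows. Finally,
$$|x|_{J\setminus G}=|x-P_Gx|_{J\setminus G}\le\operatorname{dist}(x-P_Gx,N_J),$$
which gives (iii). $\square$

Under (F), the choice $C_i=\{0\}$ on $J$ and $C_i=\mathbb R$ elsewhere shows that $S\Lambda_J=N_J^\perp$ for every $J$. Therefore $J$ is free if and only if $Z_J=\{0\}$. Also, by the open mapping theorem, for every $J$ there is $K_J$ with
$$\operatorname{dist}(x,N_J)\le K_J|x|_J\qquad\text{for all }x\in X.\tag{3.1}$$

LEMMA 3.2. *Assume* (F). *Let $\mathcal F$ be a filter on an independent set, and suppose that the subspace $Y:=\{y\in X:\inf_{J\in\mathcal F}|y|_J=0\}$ has finite codimension. Then $Z_J$ is finite dimensional for some $J\in\mathcal F$.*

*Proof.* Suppose not. We claim that for every $J\in\mathcal F$, every subspace $Y'\subset X$ of finite codimension $m$, and every $k$, there are a finite set $G\subset J$ and $y\in Y'$ with
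$$|y|_G=1,\qquad \operatorname{dist}(y,N_G)\ge k.\tag{3.2}$$

Let $0<\epsilon<1/2$, and take a subspace $V\subset Z_J$ of dimension $m+1$. By (2.1) there is a finite $G\subset J$ with $\|z1_{I\setminus G}\|\le\epsilon\|z\|$ for all $z\in V$. The space $V_G:=\{z1_G:z\in V\}$ has dimension $m+1$, and $\|S\lambda\|\le2\epsilon\|\lambda\|$ on it.

As $G$ is independent, the space $E:=\{\mu\in\Lambda_G:S\mu=0\text{ on }Y'\}$ has dimension at most $m$. By Auerbach's lemma it is the range of a projection on $\Lambda_G$ of norm at most $m$. Choose a unit vector $\lambda\in V_G$ in the kernel of this projection. Then $\operatorname{dist}(\lambda,E)\ge1/(m+1)$. The functionals on $\Lambda_G$ that vanish on $E$ are the maps $\mu\mapsto S\mu(y)$ with $y\in Y'$. So there is $y\in Y'$ with $|y|_G=1$ and
$$\frac1{m+1}\le S\lambda(y)\le2\epsilon\operatorname{dist}(y,N_G).$$
For small $\epsilon$ this proves the claim.

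Now start from any $J_1\in\mathcal F$. Given $J_k$ and $G_1,\dots,G_{k-1}$, apply the claim to $J_k$ and $Y'=Y\cap N_{G_1\cup\dots\cup G_{k-1}}$ to obtain $G_k$ and $y_k$ satisfying (3.2). Since $y_k\in Y$, there is $J_{k+1}\subset J_k$ in $\mathcal F$ with $|y_k|_{J_{k+1}}\le1$. The set $J:=\bigcup_lG_l$ is contained in $G_1\cup\dots\cup G_k\cup J_{k+1}$. Hence $|y_k|_J\le2$ and $\operatorname{dist}(y_k,N_J)\ge k$ for all $k$, contrary to (3.1). $\square$

THEOREM 3.3. *Under* (N) *and* (F), *every independent set is free.*

*Proof.* Let $L$ be independent. We may assume that $L$ is infinite.

*Claim 1: $L$ is a finite union of free sets.* It suffices to show that every ultrafilter $\mathcal U$ on $L$ contains a free set, because otherwise the complements of the free sets would generate a proper filter. Singletons are free, so let $\mathcal U$ be nonprincipal.

Consider the seminorm $p(y):=\inf_{J\in\mathcal U}|y|_J$, and suppose that $p(x)>0$ for some $x$. Then $\{i\in L:a_i(x)\ne0\}\in\mathcal U$. For $y\in X$ let $t:=\lim_{\mathcal U}a_i(y)/a_i(x)$. If $t$ were infinite, we would have $p(x)\le\epsilon p(y)$ for all $\epsilon>0$. So $t$ is finite, and $p(y-tx)\le\epsilon p(x)$ for all $\epsilon>0$. Thus the kernel of $p$ always has codimension at most one.

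Lemma 3.2 now gives $J\in\mathcal U$ with $Z_J$ finite dimensional. The elements of $Z_J$ are determined by their values on some finite set $G$. Then $J\setminus G$ is free and belongs to $\mathcal U$.

*Claim 2: $Z_L$ is finite dimensional.* By Claim 1 and Lemma 3.1(iii), $\inf_G|x|_{L\setminus G}=0$ for all $x$. Lemma 3.2, applied to the filter of cofinite subsets of $L$, shows that $Z_{L\setminus G}$ is finite dimensional for some finite $G$. This space has finite codimension in $Z_L$.

*Claim 3: $Z_L=\{0\}$.* Otherwise choose a nonzero $z\in Z_L$ whose support $J$ minimizes $\dim Z_J$. Then $Z_J=\mathbb Rz$, since a larger space would contain a nonzero element vanishing at a given point of $J$. As $L$ is independent, $J$ is infinite.

Because $Sz=0$, the cone $\{x:z_ia_i(x)\le0\text{ for }i\in J\}$ equals $N_J$. Let $\lambda\in\Lambda_J$. Applying (F) to $S\lambda$ and this cone, we find $\mu\in\Lambda_J$ with $S\mu=S\lambda$ and $\mu_iz_i\ge0$. Then $\mu-\lambda\in\mathbb Rz$, so the ratios $\lambda_i/z_i$, $i\in J$, are bounded below.

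However, by (2.1) there are distinct $i_n\in J$ with $\|z_{i_n}a_{i_n}\|\le4^{-n}$. The family with $\lambda_{i_n}=-2^nz_{i_n}$ and zeros elsewhere belongs to $\Lambda_J$, and its ratios are not bounded below. $\square$

## 4. Farkas' lemma and two-stage systems

DEFINITION 4.1. *A* block form *of a reduced system consists of a decomposition of $X$ into an unconditional sum of finite-dimensional spaces $X_0$ and $X_\gamma\ne\{0\}$, $\gamma\in\Gamma$, and a partition of $I$ into finite sets $I_0$ (possibly empty) and $I_\gamma$, $\gamma\in\Gamma$, with two properties.*

(a) *For $\gamma\in\Gamma$, the restriction of $a_i$ to $X_\gamma$ is nonzero if and only if $i\in I_\gamma$.*

(b) *Call $B\subset I_\gamma$ a* local base *if its rows restrict to a basis of $X_\gamma^*$, and let $(u_j^B)_{j\in B}$ be the dual basis of $X_\gamma$. For every choice of local bases $B_\gamma$ and every $x\in X$, the family of vectors $a_j(x)u_j^{B_\gamma}$, $\gamma\in\Gamma$, $j\in B_\gamma$, is summable.*

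*A* circuit *of the block $\gamma$ is a vector $z$ of minimal support among the nonzero elements of $\Lambda_{I_\gamma}$ for which $Sz$ vanishes on $X_\gamma$. The functional $Sz$ is its* cut. *The system is* two-stage *if it has a block form all of whose cuts lie on finitely many lines through the origin. It is* split *if it has a block form with $X_0=\{0\}$.*

The space $X_0$ carries the linking variables, and a row in $I_\gamma$ depends only on the components in $X_0$ and $X_\gamma$. The cuts are the normals of the constraints left on $X_0$ when $X_\gamma$ is eliminated. If $X_0=\{0\}$, then $I_0=\emptyset$ and all cuts vanish. So a split system is two-stage.

LEMMA 4.2. *Assume* (F). *Let $J\subset I$ and let $V$ be a finite-dimensional subspace of the dual of $N_J$. The restrictions $a_i|_{N_J}$ that belong to $V$ lie on finitely many lines.*

*Proof.* Otherwise there are unit multiples $b_n\in V$ of restrictions $a_{i_n}|_{N_J}$, lying on distinct lines, that converge to a unit vector $b$, with $b_n\notin\mathbb Rb$. Along a subsequence their normalized images in $V/\mathbb Rb$ converge. Every linear form on $V$ is evaluation at a point of $N_J$. So, after discarding finitely many terms, we have $x\in N_J$ with $b(x)=0$ and $b_n(x)>0$ for all $n$.

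An extension of $b$ to $X$ is nonpositive on the cone $\{y\in N_J:b_n(y)\le0\text{ for all }n\}$. By (F), $b=\sum_nt_nb_n$ pointwise on $N_J$, with $t_n\ge0$. Evaluation at $x$ gives $t_n=0$ for all $n$. Hence $b=0$, a contradiction. $\square$

For a finite independent set $G$, define its condition number by
$$\kappa(G):=\max\{\|\lambda\|:\lambda\in\Lambda_G,\ \|S\lambda\|\le1\}.$$

LEMMA 4.3. *Suppose that the system is reduced, that every independent set is free, and that every finite-dimensional subspace of $X^*$ contains only finitely many rows. Then the system has a block form in which*

(i) *every block has a local base whose rows vanish on $X_0$;*

(ii) *the functionals vanishing on all $X_\gamma$, $\gamma\in\Gamma$, form the span of the rows of an independent set $F\subset I_0$.*

*Proof.* There are a finite independent set $F$ and $K\geq1$ such that $\kappa(G)\le K$ for all finite independent $G\supset F$. Otherwise we could find an increasing sequence of finite independent sets with unbounded condition numbers, and its union would violate Lemma 3.1(i).

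By a *base* we mean a maximal independent set $B$ containing $F$. Then $N_B=\{0\}$, so the vectors $u_j$, $j\in B$, of Lemma 3.1 are unique and form an unconditional basis of $X$. Each row is a finite combination $a_i=\sum_{k\in B}a_i(u_k)a_k$. For $j\in B\setminus F$, the *column* of $j$ is the set $\{i:a_i(u_j)\ne0\}$.

*Claim 1: for every base, every column is finite.* Let $i\ne j$ be in the column of $j$. Then $(B\setminus\{j\})\cup\{i\}$ is a base, and
$$a_i-\sum_{k\in B\setminus\{j\}}a_i(u_k)a_k=a_i(u_j)a_j .$$
The choice of $K$ gives
$$\|a_i\|\le K|a_i(u_j)|\,\|a_j\|.\tag{4.1}$$
So $|u_j|_{\{i\}}=|a_i(u_j)|/\|a_i\|$ is bounded away from zero on the column. By Lemma 3.1(iii), the column contains no infinite independent set. Its rows therefore span a finite-dimensional space, and it is finite by hypothesis.

Fix a base $B$. Form the bipartite graph on $I\setminus F$ in which $i\notin B$ is joined to $j\in B\setminus F$ when $a_i(u_j)\ne0$. All its degrees are finite.

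*Claim 2: all components are finite.* By König's lemma, an infinite component would contain an infinite path $j_0,i_1,j_1,i_2,\dots$, with $j_n\in B\setminus F$, whose initial segments are shortest paths. Among the $j_m$, the vertex $i_n$ is then adjacent only to $j_{n-1}$ and $j_n$. Hence
$$a_{i_n}=\alpha_na_{j_{n-1}}+\beta_na_{j_n}+r_n,$$
where $\alpha_n\beta_n\neq0$ and $r_n$ is a combination of rows of $R:=B\setminus\{j_0,j_1,\dots\}$. These relations are triangular, so $R\cup\{j_0,i_1,i_2,\dots\}$ is a base. Let $u$ be its basis vector with index $j_0$. Then $a_{j_0}(u)=1$ and $\alpha_na_{j_{n-1}}(u)+\beta_na_{j_n}(u)=0$. So $a_{j_n}(u)\ne0$ for all $n$, contrary to Claim 1.

Let $I_\gamma$, $\gamma\in\Gamma$, be the components that meet $B$. Put
$$X_\gamma:=\operatorname{span}\{u_j:j\in B\cap I_\gamma\},\qquad X_0:=\operatorname{span}\{u_j:j\in F\}.$$
The remaining indices form $I_0$. Their rows lie in the span of the rows of $F$, so $I_0$ is finite. Properties (a) and (ii) are immediate, and (i) holds with the local bases $B\cap I_\gamma$.

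For (b), take any local bases $B_\gamma$ and put $B':=F\cup\bigcup_\gamma B_\gamma$. Restriction to each $X_\gamma$ shows that $B'$ is independent, and by (ii) its rows span all rows. So $B'$ is a base. Its basis vector with index $j\in B_\gamma$ is $u_j^{B_\gamma}$, by uniqueness. The family in (b) is thus part of the unconditional expansion of $x$ with respect to $B'$. $\square$

For the converse we need a compact set of multipliers. Fix a block form and $c\in X^*$. For a local base $B\subset I_\gamma$, let $\lambda^B_j:=c(u_j^B)$ on $B$ and $\lambda^B_j:=0$ elsewhere. Let $D_\gamma\subset\Lambda_{I_\gamma}$ be the convex hull of these vectors. Every basic point of $\{\mu\in\Lambda_{I_\gamma}:S\mu=c\text{ on }X_\gamma\}$ is some $\lambda^B$. So (C3) gives:
$$\text{if }\mu\in\Lambda_{I_\gamma}\text{ and }S\mu=c\text{ on }X_\gamma,\text{ there is }\mu'\in D_\gamma\text{ with }\mu'\sqsubseteq\mu.\tag{4.2}$$
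Applying (b) to local bases that attain the maxima below, we get
$$\sum_{\gamma\in\Gamma}\ \max_{B}\ \sum_{j\in B}|c(u_j^B)a_j(x)|<+\infty\qquad\text{for all }x\in X,\tag{4.3}$$
where $B$ runs over the local bases of the block $\gamma$. Hence $D:=\prod_\gamma D_\gamma$, extended by zero on $I_0$, is contained in $\Lambda$. It is convex and compact in the product topology, and by (4.3) each map $\lambda\mapsto S\lambda(x)$ is continuous on it. For $\lambda\in D$, the functional $c-S\lambda$ vanishes on every $X_\gamma$, $\gamma\in\Gamma$.

LEMMA 4.4. *A two-stage system satisfies* (Z). *A split system satisfies* (S).

*Proof.* Consider a linear program. After a translation, $0\in C_i$ for all $i$, so that $\Phi$ is nonnegative and sublinear. We may assume that $p:=f^*(c)$ is finite. Let $T$ be the set of $x_0\in X_0$ that satisfy the constraints in $I_0$ and for which, for each $\gamma$, some point of $x_0+X_\gamma$ satisfies the constraints in $I_\gamma$. Note that $0\in T$.

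*Claim 1: every $x_0\in T$ is the $X_0$-component of a feasible point.* Apply (C3) to the affine space $\{(a_i(x_0+y))_{i\in I_\gamma}:y\in X_\gamma\}$. A basic point vanishes on a local base $B$, so it corresponds to $y^B:=-\sum_{j\in B}a_j(x_0)u_j^B$. Since $0\in C_i$, we obtain $y_\gamma$ in the convex hull of the $y^B$ such that $x_0+y_\gamma$ satisfies the constraints in $I_\gamma$.

The family $(y_\gamma)$ is summable. Otherwise there would be $\delta>0$ and disjoint finite sets $\Gamma_n$ with $\|\sum_{\gamma\in\Gamma_n}y_\gamma\|>\delta$. By convexity of the norm, the same would hold for suitable vectors $y^{B_\gamma}$, contrary to (b). So $x:=x_0+\sum_\gamma y_\gamma$ is feasible.

*Claim 2: for every $x_0\in T$ there is $\lambda\in D$ with $\Phi(\lambda)+(c-S\lambda)(x_0)\le p$.* With $x$ as above, put
$$p_\gamma:=\sup\{c(y):y\in X_\gamma,\ a_i(x+y)\in C_i\text{ for }i\in I_\gamma\}\ge0 .$$
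Changing $x$ in finitely many blocks shows that $c(x)+\sum_\gamma p_\gamma\le p$. By (C1) there is $\mu\in\Lambda_{I_\gamma}$ with $S\mu=c$ on $X_\gamma$ and
$$\sum_{i\in I_\gamma}\big(\phi_i^*(\mu_i)-\mu_ia_i(x)\big)\le p_\gamma .$$
Each summand is nonnegative and positively homogeneous in $\mu_i$. By (4.2) we may therefore take $\mu\in D_\gamma$. These vectors form an element $\lambda\in D$ with $\Phi(\lambda)-S\lambda(x)\le p-c(x)$. The claim follows, because $c-S\lambda$ takes the same value at $x$ and $x_0$.

If $X_0=\{0\}$, then $S\lambda=c$, and Claim 2 proves (S).

In general, define on $X_0^*$ the function
$$h(e):=\inf\{\Phi(\lambda):\lambda\in D,\ (c-S\lambda)|_{X_0}=e\}.$$
It is convex, and it is proper by Claim 2. Since $D$ is compact and $\Phi$ is lower semicontinuous on $D$, the function $h$ is lower semicontinuous, has bounded domain, and its finite values are attained. Thus $h^*$ is finite everywhere. Let $\sigma_T$ be the support function of the convex set $T$. Fenchel's theorem [15, Theorem 31.1] and Claim 2 give
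$$\min_e\,\big(h(e)+\sigma_T(e)\big)=\sup_{x_0\in T}\inf_e\big(h(e)+e(x_0)\big)\le p .$$
So there is $\lambda\in D$ with $\Phi(\lambda)+\sigma_T(c-S\lambda)\le p$.

Let $\mathcal Z$ consist of all circuits and all nonzero vectors supported at one point of $I_0$. By (C2),
$$T=\{x_0\in X_0:Sz(x_0)\le\Phi(z)\text{ for all }z\in\mathcal Z\}.$$
The inequalities with $Sz=0$ hold trivially. The other $Sz$ are positive multiples of finitely many of them, say $d_1,\dots,d_r$. Hence $T$ is the polyhedron defined by
$$d_k(x_0)\le\beta_k:=\inf\{\Phi(z):z\in\mathcal Z,\ Sz=d_k\},$$
where we keep only those $k$ with $\beta_k<+\infty$. By finite linear programming duality there are $t_k\ge0$ with $c-S\lambda=\sum t_kd_k$ on $X_0$ and $\sum t_k\beta_k=\sigma_T(c-S\lambda)$. The first equality holds on all of $X$, because both sides vanish on every $X_\gamma$.

Given $\epsilon>0$, nearly optimal vectors in the definitions of the $\beta_k$ now yield a finitely supported $\nu$ with $S(\lambda+\nu)=c$ and $\Phi(\lambda+\nu)\le\Phi(\lambda)+\Phi(\nu)\le p+\epsilon$. $\square$

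We can now prove the first classification.

THEOREM 4.5. *Under* (N), *the following are equivalent for a reduced system:*

(i) *Farkas' lemma* (F) *holds;*

(ii) *every linear program has zero duality gap for every $c\in X^*$;*

(iii) *the system is two-stage.*

*Proof.* Lemma 4.4 gives (iii) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (i) is trivial. Assume (i). By Theorem 3.3 and Lemma 4.2 with $J=\emptyset$, Lemma 4.3 provides a block form. We show that its cuts lie on finitely many lines.

Each block has finitely many circuits up to scaling. So if the assertion fails, there are circuits $z^n$ in distinct blocks whose cuts are nonzero and pairwise nonproportional. Choose $i_n\in\operatorname{supp}z^n$ and put
$$J:=\bigcup_n\big(\operatorname{supp}z^n\setminus\{i_n\}\big).\tag{4.4}$$
By minimality of the supports, $J\cup F$ is independent, hence free. Its vectors $u_k$, $k\in F$, belong to $N_J$. Therefore restriction to $N_J$ is injective on the span of the rows of $F$, which contains all cuts. On $N_J$ we have $z^n_{i_n}a_{i_n}=Sz^n$. So the restrictions of the $a_{i_n}$ lie on infinitely many lines of a finite-dimensional space, contrary to Lemma 4.2. $\square$

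## 5. Stability and monotropic sums

Both dual attainment and the passage to nonlinear terms remove the linking variables.

THEOREM 5.1. *Under* (N), *the following are equivalent for a reduced system:*

(i) *every admissible monotropic sum has zero duality gap for every $c\in X^*$;*

(ii) *every linear program is stable for every $c\in X^*$;*

(iii) *the system is split.*

*Proof.* The implication (iii) $\Rightarrow$ (ii) is part of Lemma 4.4.

To prove (iii) $\Rightarrow$ (i), take a normalized sum with $f^*(c)<+\infty$. Put
$$p_\gamma:=\sup_{y\in X_\gamma}\Big(c(y)-\sum_{i\in I_\gamma}\phi_i(a_i(y))\Big),\qquad\eta_\gamma:=\sum_{i\in I_\gamma}\phi_i^*(0),\qquad \Phi_\gamma(\mu):=\sum_{i\in I_\gamma}\phi_i^*(\mu_i).$$
Then $p_\gamma\ge0$, $\sum p_\gamma\le f^*(c)$, and $\sum\eta_\gamma<+\infty$. By (C1), $p_\gamma$ is the infimum of $\Phi_\gamma(\mu)$ over the $\mu\in\Lambda_{I_\gamma}$ with $S\mu=c$ on $X_\gamma$. If $\mu'\sqsubseteq\mu$, convexity and nonnegativity of the $\phi_i^*$ give $\Phi_\gamma(\mu')\le\Phi_\gamma(\mu)+\eta_\gamma$. By (4.2) and compactness, there is $\lambda^\gamma\in D_\gamma$ with $\Phi_\gamma(\lambda^\gamma)\le p_\gamma+\eta_\gamma$.

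Given $\epsilon>0$, choose a finite set of blocks outside which the $\eta_\gamma$ sum to less than $\epsilon$. Use $\lambda^\gamma$ outside this set and nearly optimal vectors $\mu$ inside it. The resulting $\lambda$ differs from an element of $D$ in finitely many places. So $\lambda\in\Lambda$, $S\lambda=c$, and $\Phi(\lambda)\le f^*(c)+2\epsilon$.

Conversely, assume (i) or (ii). Then (F) holds. Take the block form of Lemma 4.3, whose cuts lie on finitely many lines by the proof of Theorem 4.5. We claim that only finitely many blocks have a nonzero cut. Otherwise there are $d\ne0$ and circuits $z^n$, $n\ge1$, in distinct blocks with $Sz^n=d$ for all $n$. We show that this contradicts both (ii) and (i).

For (ii), take $C_i=[-r_n,r_n]$ on $\operatorname{supp}z^n$ and $C_i=\mathbb R$ elsewhere, where $r_n>0$ and $r_n\sum_i|z_i^n|\to0$. Then $d$ vanishes on the feasible set, so $f^*(d)=0$. But $\Phi(\lambda)=0$ only for $\lambda=0$. Hence $(P_d)$ is not stable.

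For (i), choose $i_n\in\operatorname{supp}z^n$. The set (4.4) and the set $\{i_n:n\ge1\}$ are both independent, hence free. By Lemma 3.1(iii), $|x|_{\operatorname{supp}z^n}\to0$ for every $x$. Since $|d(x)|\le\|z^n\|\,|x|_{\operatorname{supp}z^n}$, it follows that $\|z^n\|\to\infty$. Pass to a subsequence with $\|z^n\|\ge4^n$, and put
$$\phi_i(t):=2^{-n}|z_i^nt|\quad\text{for }i\in\operatorname{supp}z^n,\qquad\phi_i:=0\quad\text{elsewhere}.$$
This sum is admissible and $f\ge|d|$, so $f^*(d)=0$.

Suppose that $\lambda\in\Lambda$, $S\lambda=d$, and $\Phi(\lambda)<+\infty$. Then $|\lambda_i|\le2^{-n}|z_i^n|$ on $\operatorname{supp}z^n$, and $\lambda$ vanishes elsewhere. Since $d$ vanishes on every $X_\gamma$ and $z^n$ has minimal support, $\lambda=s_nz^n$ on $\operatorname{supp}z^n$, with $|s_n|\le2^{-n}$. From $S\lambda=d$ we get $\sum s_n=1$. Hence $s_n=2^{-n}$ and $\|\lambda\|\ge2^n$ for all $n$, which is absurd. Thus $v(d)=+\infty$, and (i) fails.

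The claim is proved. In a block whose cuts all vanish, every row is a combination of the rows of the local base in Lemma 4.3(i), and so vanishes on $X_0$. Merging $X_0$ and $I_0$ with the finitely many other blocks gives a block form without linking variables. $\square$

In reflexive spaces these properties are decided by the single number
$$\kappa:=\sup\{\kappa(G):G\text{ finite and independent}\}.$$
It is an analogue of the condition number $\bar\chi$ of finite linear programming [19].

COROLLARY 5.2. *For a reduced system on a reflexive space, the statements of Theorem 5.1 hold if and only if $\kappa<+\infty$. If $X$ is a Hilbert space, the blocks can then be chosen with a number of rows bounded in terms of $\kappa$ alone.*

*Proof.* Let the system be split. For all choices of local bases, signs, and finite sets $G\subset\bigcup B_\gamma$, consider the bilinear forms $(c,x)\mapsto\sum_{j\in G}\pm c(u_j^{B_\gamma})a_j(x)$, where $\gamma$ is the block containing $j$. By (4.3) they are pointwise bounded, so their norms are bounded by some $K$. Every finite independent set $G$ lies in a union of local bases. Taking $c=S\lambda$ with $\lambda\in\Lambda_G$ gives $\kappa(G)\le K$.

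Conversely, let $\kappa<+\infty$ and let $J$ be independent. By (2.1), $\|\lambda\|\le\kappa\|S\lambda\|$ on $\Lambda_J$. So $S\Lambda_J$ is closed, and by reflexivity it equals $N_J^\perp$. Thus independent sets are free. Scale the rows to norm one. Distinct rows are at distance at least $1/\kappa$, so a subspace of dimension $n$ contains at most $(1+2\kappa)^n$ of them. The proof of Lemma 4.3 applies with $F=\emptyset$ and $K=\kappa$, and shows that the system is split.

Now let $X$ be a Hilbert space. Averaging over signs gives $\|\lambda\|_2\le\|\lambda\|\le\kappa\|\lambda\|_2$ on finite independent sets. For any base we have $\|u_j\|\le\kappa$, and by (4.1) the nonzero numbers $|a_i(u_j)|$ are at least $1/\kappa$. Hence a row has at most $\kappa^4$ nonzero coefficients. If $G$ is an independent subset of the column of $j$ with $n$ elements, then
$$n/\kappa\le\sum_{i\in G}|a_i(u_j)|\le\kappa^2\sqrt n ,$$
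so $n\le\kappa^6$. Therefore the degrees of the graph in Lemma 4.3 are bounded in terms of $\kappa$. The exchange in Claim 2 of that lemma, applied to a finite shortest path $j_0,i_1,\dots,j_n$, puts $j_0,\dots,j_n$ into one column of another base. So $n<\kappa^6$. The components thus have bounded degree and bounded diameter. $\square$

We end the section with two examples.

*Example 5.3.* On $\ell^2$, with coordinates $x_0,x_1,\dots$, take the rows $x_0$, $x_n$, and $x_n+2^{-n}x_0$ for $n\ge1$. Apart from the first row, this family appears in [6]. The coordinate axes give a block form with linking variable $x_0$, and all cuts are multiples of $x_0$. So no linear program has a duality gap. The system is not split, since the dependence among $x_0$, $x_n$, and $x_n+2^{-n}x_0$ would put all rows into one block. Hence (Z) is strictly weaker than (S) and (M).

*Example 5.4.* Infinite horizon inventory models impose bounds on the stocks $x_t$ and on their increments $x_{t+1}-x_t$. Let $X$ be any Banach space of sequences that satisfies (N), contains the finitely supported sequences, and has continuous coordinates. In a block form, all but finitely many rows $x_t$ would belong to blocks $I_{\gamma(t)}$. If $\gamma(t)\ne\gamma(t+1)$, the row $x_{t+1}-x_t$ violates (a). So one block would be infinite. By Theorem 4.5, Farkas' lemma fails for some sign constraints on these rows, whichever such space is chosen.

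## 6. General convex terms

A *pattern* is a family of distinct closed subspaces $L_i\ne X$ with $\bigcap_iL_i=\{0\}$. We call it *universal* if $(P_c)$ has zero duality gap for every $c$ and every admissible family such that $f_i(x+l)=f_i(x)$ for all $x\in X$ and $l\in L_i$. Let $I_1$ be the set of indices for which $L_i=\ker a_i$ is a hyperplane, and let $I_2:=I\setminus I_1$.

For a universal pattern and $J\subset I$, let $f_i$ be the indicator function of $L_i$ for $i\in J$, and zero otherwise. This gives
$$\Big(\bigcap_{i\in J}L_i\Big)^\perp=\Big\{\sum_{i\in J}y_i:\ y\in\widehat W,\ y_i\in L_i^\perp\Big\}.\tag{6.1}$$

LEMMA 6.1. *Let the pattern be universal, and let $y\in\widehat W$ satisfy $y_i\in L_i^\perp$ for all $i$ and $\sum_iy_i=0$. Then $y_j=0$ for all $j\in I_2$.*

*Proof.* Suppose that $y_j\neq0$ for some $j\in I_2$, and take a two-dimensional space $E\subset L_j^\perp$ containing $y_j$. The nonzero $y_i$, $i\ne j$, form a system with property (F). Let $B$ be a maximal independent set for this system. It is free by Theorem 3.3, and $y_j$ vanishes on $N:=\bigcap_{i\in B}\ker y_i$.

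If $E\not\subset N^\perp$, put $B':=B$. Otherwise, by Lemma 3.1(ii), there is $k\in B$ with $y_j(u_k)\ne0$, and we put $B':=B\setminus\{k\}$. The space $H:=\bigcap_{i\in B'}\ker y_i$ is $N$ in the first case and $N+\mathbb Ru_k$ in the second. In both cases $E\cap H^\perp$ is a line $\mathbb Rd$. Complete $d$ to a basis $d,d'$ of $E$.

Define $f_j(x):=-\sqrt{d(x)d'(x)}$ if $d(x)\ge0$ and $d'(x)\ge0$, and $f_j(x):=+\infty$ otherwise. Let $f_i$ be the indicator function of $\ker y_i$ for $i\in B'$, and let all other terms be zero. This family respects the pattern. It is admissible because $f_j\ge-(d+d')/2$. Since $d=0$ on $H$, we have $f^*(0)=0$.

A feasible family for $(D_0)$ with finite value would have its $j$th term in $E\cap H^\perp=\mathbb Rd$. But
$$f_j^*(rd)=\sup_{s,t\ge0}\big(rs+\sqrt{st}\big)=+\infty\qquad\text{for all }r\in\mathbb R.$$
Hence $v(0)=+\infty$, contrary to universality. $\square$

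THEOREM 6.2. *Under* (N), *a pattern is universal if and only if $X$ is an unconditional sum of closed subspaces $X_*$ and $X_j$, $j\in I_2$, such that*

(i) *for $j\in I_2$, the space $L_j$ is the closed span of the summands other than $X_j$;*

(ii) *the forms $a_i$, $i\in I_1$, vanish on every $X_j$, and their restrictions to $X_*$ form a split system.*

*Proof.* Let the pattern be universal, and put $L_*:=\bigcap_{i\in I_1}L_i$. Let $k$ range over $I_2\cup\{*\}$. By (6.1), every $c\in X^*$ is the sum of a weak\* summable family of functionals $c_k\in L_k^\perp$. This family is unique: if $c=0$, expand $c_*$ over $I_1$ by (6.1) and apply Lemma 6.1. By the open mapping theorem, the projections $Q_k:c\mapsto c_k$ have uniformly bounded finite sums.

The range of $Q_k$ is $L_k^\perp$. By (6.1) its kernel is $X_k^\perp$, where $X_k:=\bigcap_{l\neq k}L_l$ and $l$ ranges over $I_2\cup\{*\}$. Two closed subspaces have a closed sum when their annihilators do [3, Theorem 2.16]. So $X=X_k\oplus L_k$, and $Q_k$ is the adjoint of the projection $P_k$ onto $X_k$ along $L_k$. The finite sums of the $P_k$ are uniformly bounded, and only the zero functional vanishes on all the $X_k$. Hence $X$ is their unconditional sum, and (i) holds.

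The forms $a_i$ satisfy $a_i=a_i\circ P_*$, so they vanish on the $X_j$ and restrict to a reduced system on $X_*$. Taking $f_j=0$ for $j\in I_2$ shows that this system has property (M). The complemented subspace $X_*$ satisfies (N), so Theorem 5.1 gives (ii).

Conversely, assume (i) and (ii), and take a normalized family that respects the pattern. Let $P_k$ be the projections onto the summands, and put $c_k:=c\circ P_k$ and $g:=\sum_{i\in I_1}f_i$. Testing on vectors with finitely many nonzero components gives
$$f^*(c)\ge g^*(c_*)+\sum_{j\in I_2}f_j^*(c_j).$$
By property (M) on $X_*$, the number $g^*(c_*)$ is the infimum of $\sum_{i\in I_1}f_i^*(y_i)$ over the weak\* summable families with sum $c_*$. Completing these families by $y_j:=c_j$ shows that $v(c)\le f^*(c)$. $\square$

The last example shows that (N) cannot be omitted.

*Example 6.3.* On $X=\ell^1$ take the rows $a_n(x)=x_n$, $n\ge1$, and $a_0(x)=\sum_nx_n$. They are linearly independent, and $z=(1,-1,-1,\dots)\in\Lambda$ satisfies $Sz=0$. In a block form, the infinitely many independent functionals $S(z1_{I_\gamma})$ would vanish on all summands other than the finite-dimensional space $X_0$. So there is no block form.

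Nevertheless (M) and (S) hold. Take a normalized sum and $c\in\ell^\infty$ with $p:=f^*(c)<+\infty$. Put $h_0(t):=\phi_0^*(t)$ and $h_n(t):=\phi_n^*(c_n-t)$. These functions are nonnegative, convex, and lower semicontinuous, and $v(c)=\inf_t\sum_nh_n(t)$. By (C1), applied on the span of the first $m$ unit vectors, there are $t_m$ with
$$\sum_{n\le m}h_n(t_m)\le p+1/m .$$
If $(t_m)$ has a finite cluster point, that point solves the dual with value $p$. For a linear program this can always be arranged, because projecting $t_m$ onto $[-\|c\|,\|c\|]$ increases no $h_n$. This proves (S).

In the remaining case we may suppose that a subsequence of $(t_m)$ tends to $+\infty$, the other sign being symmetric. Each $h_n$ is eventually bounded along it, hence nonincreasing, and $\sum_n\inf h_n\le p$. For $t\ge\|c\|$ we have $h_n(t)\le\phi_n^*(0)$. Dominated convergence as $t\to+\infty$ gives $v(c)\le p$, which proves (M).

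Thus Theorems 4.5 and 5.1 fail in $\ell^1$. Any Banach space violating (N) can be written as $\ell^1\oplus X'$ with $\dim X'\ge2$. Extend the rows above by zero on $X'$, and add the subspace $\ell^1$ to the family of their kernels. The resulting pattern is universal by the last paragraph of the proof of Theorem 6.2, but its hyperplanes do not define a split system. Hence the equivalence in Theorem 6.2 holds for all patterns on a Banach space if and only if that space satisfies (N).
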